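# Zero-sum turn games using $Q$-learning: short proofs of the security guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Darken, and Hespanha showed that, in a zero-sum turn game, greedy policies for a solution of one fixed-point equation form a saddle-point. We derive this theorem from the monotonicity of a single sequence of numbers. The same step gives their security guarantee against a restricted set of opponents. We also prove their finite convergence result for $Q$-learning without classifying states, ordering them, or constructing the limit. The new argument works for every sample sequence, and so shows that opponent-informed exploration terminates in deterministic finite-time games. For stochastic games, the original summability hypothesis needs an absolute value inside the expectation. We give a counterexample without it, and work under a weaker hypothesis than the corrected one.

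## I. Introduction

In a turn game, each state belongs to one of two players, who chooses the next action. Anderson, Darken, and Hespanha [1] solve such games with one table $Q$ shared by both players. Their main theorem [1, Lemma 1 and Corollary 1] says that greedy play is a saddle-point when the table satisfies a fixed-point equation and a summability condition.

The proof in [1] uses an auxiliary proposition with three cases, and combines four statewise relations in three different ways. In Section III we replace all of this by one observation: *for a greedy player, the reward already collected plus the reward that the table still promises never decreases in expectation.* Each player can therefore secure what the table promises. The two promises add up to zero, which yields the value, the saddle-point inequalities, and the security levels together. No separate evaluation of the greedy pair is needed.

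For deterministic games of finite duration, [1, Lemma 2] shows that $Q$-learning reaches a fixed point in finitely many steps. That proof separates recurrent from transient states, sorts the latter topologically, and builds the limit by induction. In Section IV we observe instead that a row of the table can change infinitely often only if the row of some successor does.

Neither argument requires the whole state-space to be explored. The restricted guarantee [1, Corollary 2] thus needs no further work (Section V), and termination of opponent-informed exploration follows in a few lines (Section VI). No external result is used in the proofs.

### A. Related work

The *closest work* is [1], to which the model, the algorithms, and the original forms of Lemmas 1–2 and Corollaries 1–2 are due. We know of no later proof of these results. Our contribution is a shorter route under weaker hypotheses, built from the classical ideas credited next.

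*Verification by a monotone expectation* and a condition at infinity goes back at least to Dubins and Savage [2], and was developed for dynamic games by Groenewegen [3]. Proposition 1 is an argument of this kind. Its increments appear as potential-transformed rewards in [4], [5], as shaped rewards in [6], and as advantages in the performance difference identity of [7].

*Convergence of asynchronous updates* was proved for single-player $Q$-learning in [8]. Robert [9] treats finite systems with acyclic dependencies, where the usual argument is an induction on depth. Tracing the components that change infinitely often is a device familiar from the analysis of routing protocols [10]. Convergence on just the states that keep being visited is a theme of real-time dynamic programming [11].

## II. Zero-sum turn games

We use the model of [1]. The sets of states $\mathcal S$, actions $\mathcal A$, and rewards are finite, and $\mathcal S$ is the disjoint union of $\mathcal S_1$ and $\mathcal S_2$. When $s_t\in\mathcal S_i$, player $\mathsf P_i$ chooses $a_t$. Given the past, $(s_{t+1},r_{t+1})$ then has a law $p(\cdot,\cdot\mid s_t,a_t)$, and the opponent pays $r_{t+1}$ to $\mathsf P_i$. Let $\operatorname{sgn}_i$ equal $1$ on $\mathcal S_i$ and $-1$ elsewhere, so that $\operatorname{sgn}_2=-\operatorname{sgn}_1$.

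The game is *deterministic* if $(s_t,a_t)$ determines $(s_{t+1},r_{t+1})$. It *terminates in finite time* $T$ if $r_t=0$ almost surely for all $t\ge T$, whatever the initial state and the actions. (For a game with one designated initial state, take $\mathcal S$ to be the states reachable from it. The same $T$ then works from each of them.)

### A. Policies and rewards

A *policy* for $\mathsf P_i$ is a map $\pi_i:\mathcal S_i\to\mathcal A$. From an initial state $s_1$, which we omit from the notation, $\mathsf P_i$ earns

$$
J_i(\pi_1,\pi_2):=\sum_{t=1}^\infty \mathrm E_{\pi_1,\pi_2}\big[\operatorname{sgn}_i(s_t)\,r_{t+1}\big],\qquad J_2=-J_1. \tag{1}
$$

In [1] this quantity is written $\operatorname{sgn}_i(s_1)V_{\pi_1,\pi_2}(s_1)$. We will prove that the series has a limit, possibly infinite, for every pair that our arguments use. If it has none for some other pair, any convention with $J_2=-J_1$ may be adopted there.

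### B. Saddle-points and security policies

The pair $(\pi_1^*,\pi_2^*)$ is a *feedback saddle-point* if, from every initial state,

$$
J_1(\pi_1,\pi_2^*)\le J_1(\pi_1^*,\pi_2^*)\le J_1(\pi_1^*,\pi_2),\qquad\forall\pi_1,\pi_2. \tag{2}
$$

Its members are *security policies with values* $J_1^*,J_2^*$ if

$$
\begin{aligned}
J_1^*&=\max_{\pi_1}\min_{\pi_2}J_1(\pi_1,\pi_2)=\min_{\pi_2}J_1(\pi_1^*,\pi_2),\\
J_2^*&=\max_{\pi_2}\min_{\pi_1}J_2(\pi_1,\pi_2)=\min_{\pi_1}J_2(\pi_1,\pi_2^*).
\end{aligned}\tag{3}
$$

## III. Dynamic Programming

The only condition at infinity that we impose on a function $V:\mathcal S\to\mathbb R$ is

$$
\lim_{t\to\infty}\mathrm E_{\pi_1,\pi_2}\big[\operatorname{sgn}_1(s_t)V(s_t)\big]=0. \tag{4}
$$

It holds whenever $V$ is absolutely summable in the sense that $\sum_t\mathrm E_{\pi_1,\pi_2}|V(s_t)|<\infty$. Remarks 1 and 2 compare this with the wording of [1].

**Lemma 1** (Saddle-point sufficient condition). *Let $V$ satisfy (4) for all initial states and pairs of policies, and let*

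$$
V(s)=\max_{a\in\mathcal A}\mathrm E\big[r_{t+1}+\operatorname{sgn}_1(s_t)\operatorname{sgn}_1(s_{t+1})V(s_{t+1})\;\big|\;s_t=s,\ a_t=a\big] \tag{5}
$$

*for all $s\in\mathcal S$. Any policies $\pi_1^*,\pi_2^*$ that attain these maxima form a feedback saddle-point. They are security policies with values $J_i^*=\operatorname{sgn}_i(s_1)V(s_1)$.*

We state the one step of the proof for a table $Q:\mathcal S\times\mathcal A\to\mathbb R$, so that it can be reused. Given $Q$, put $V(s):=\max_aQ(s,a)$, and call $\pi_i$ *greedy* if $Q(s,\pi_i(s))=V(s)$ on $\mathcal S_i$. The *fixed-point equation at* $(s,a)$ is

$$
Q(s,a)=\mathrm E\big[r_{t+1}+\operatorname{sgn}_1(s_t)\operatorname{sgn}_1(s_{t+1})V(s_{t+1})\;\big|\;s_t=s,\ a_t=a\big]. \tag{6}
$$

**Proposition 1** (Greedy guarantee). *Fix a table $Q$, an initial state $s_1$, and a pair of policies in which that of $\mathsf P_i$ is greedy. Suppose that (4) holds, and that (6) holds at each $(s,a)$ played with positive probability. Then $J_i$ exists in $(-\infty,+\infty]$ and $J_i\ge\operatorname{sgn}_i(s_1)V(s_1)$.*

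*Proof of Proposition 1.* Let

$$
x_t:=\mathrm E\Big[\sum_{\tau=1}^{t-1}\operatorname{sgn}_i(s_\tau)\,r_{\tau+1}+\operatorname{sgn}_i(s_t)V(s_t)\Big].
$$

Since $\operatorname{sgn}_i(s)\operatorname{sgn}_1(s)\operatorname{sgn}_1(s')=\operatorname{sgn}_i(s')$, conditioning on $(s_t,a_t)$ and using (6) gives

$$
x_{t+1}-x_t=\mathrm E\Big[\operatorname{sgn}_i(s_t)\big(Q(s_t,a_t)-V(s_t)\big)\Big]\ge0. \tag{7}
$$

Indeed, on $\mathsf P_i$'s turns the second factor is zero, and on the opponent's turns both factors are nonpositive. By (4), the difference between $x_t$ and the corresponding partial sum of (1) tends to zero. Hence $J_i=\lim_t x_t\ge x_1=\operatorname{sgn}_i(s_1)V(s_1)$. ∎

*Proof of Lemma 1.* Define $Q$ by (6). Then (5) says that $V=\max_aQ$, and $\pi_1^*,\pi_2^*$ are greedy. Put $v:=\operatorname{sgn}_1(s_1)V(s_1)$. Proposition 1 for each player, together with $J_2=-J_1$, gives

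$$
J_1(\pi_1,\pi_2^*)\le v\le J_1(\pi_1^*,\pi_2),\qquad\forall\pi_1,\pi_2. \tag{8}
$$

Taking $\pi_i=\pi_i^*$ shows that $J_1(\pi_1^*,\pi_2^*)=v$, so (8) is (2). By (8), the worst-case reward $\min_{\pi_2}J_1(\pi_1,\pi_2)$ is at most $v$ for every $\pi_1$, and at least $v$ for $\pi_1^*$. This is the first line of (3), and the second is symmetric. ∎

**Corollary 1** ($Q$-function form). *Let $Q$ satisfy (6) everywhere, and let $V=\max_aQ$ satisfy (4) for all initial states and pairs of policies. Then the conclusions of Lemma 1 hold for every greedy pair.*

*Proof.* Maximizing (6) over $a$ gives (5), with the greedy actions as maximizers. ∎

This completes the proof of the main theorem. The next two remarks concern its scope and are not used elsewhere.

**Remark 1** (Summability). In [1], $V$ is called absolutely summable when the series $\sum_t\mathrm E[V(s_t)]$ converges absolutely for all initial states and policies. For deterministic games this is the same as $\sum_t\mathrm E|V(s_t)|<\infty$. For stochastic games, the literal condition $\sum_t|\mathrm E[V(s_t)]|<\infty$ does not imply (4), which the summation leading to [1, eq. (17)] requires. Under that literal reading the theorem is false.

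To see this, let $\mathcal S_1=\{y,u,z\}$ and $\mathcal S_2=\{w\}$, with the following moves:

- At $y$, one action pays $0$ and leads to $u$. The other pays $1$ and leads to $z$.
- At $u$ and $w$, both actions pay $0$ and lead to $u$ or $w$ with equal probability.
- At $z$, both actions pay $0$ and stay at $z$.

The function $V(y)=V(u)=2$, $V(w)=-2$, $V(z)=0$ solves (5). For all initial states and policies, $\mathrm E[V(s_t)]=0$ when $t\ge3$. Yet from $y$ the greedy policy moves to $u$ and earns $0$, although $V$ promises $2$ and the other action earns $1$.

**Remark 2** (Exact hypothesis). For a solution $V$ of (5), the conclusions of Lemma 1 hold *if and only if* (4) holds for all greedy pairs and all initial states. The argument above therefore reaches every case in which those conclusions are true.

For necessity, note that (7) is an equality when both players are greedy. Thus $J_1=v$ is equivalent to (4).

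For sufficiency, let $\mathsf P_i$ be greedy, and let $D$ be the set of states at which the opponent's policy $\pi$ is not greedy. By finiteness, the increment (7) is at least $\delta\,\mathrm P(s_t\in D)$ for some $\delta>0$. If $\sum_t\mathrm P(s_t\in D)=\infty$, then $x_t\to\infty$, so $J_i=+\infty$ because $V$ is bounded.

Otherwise $\varepsilon_m:=\sum_{t\ge m}\mathrm P(s_t\in D)\to0$. Switch $\pi$ at time $m$ to a greedy policy that agrees with it outside $D$. The resulting play satisfies (4), and differs from the original with probability at most $\varepsilon_m$. For the original play, $\limsup_t|\mathrm E[\operatorname{sgn}_1(s_t)V(s_t)]|\le2\varepsilon_m\max|V|$ for every $m$, so (4) holds and Proposition 1 applies. In both cases $J_i\ge\operatorname{sgn}_i(s_1)V(s_1)$, which gives (8).

## IV. $Q$-learning

Consider a deterministic game. With step size one, iteration $k$ of $Q$-learning samples a pair $(s,a)$, observes its reward $r$ and successor $s'$, and overwrites that one entry:

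$$
Q^{k+1}(s,a)=r+\operatorname{sgn}_1(s)\operatorname{sgn}_1(s')\max_{a'\in\mathcal A}Q^k(s',a'). \tag{9}
$$

**Assumption 1** (Exploration). Each pair in $\mathcal S\times\mathcal A$ is sampled infinitely often.

The next result contains [1, Lemma 2], and uses Assumption 1 only in its last sentence.

**Lemma 2** (Deterministic finite games). *Let the game be deterministic and terminate in finite time $T$, and let $Q^0=0$. For every sample sequence, $Q^k$ equals a fixed table $Q^*$ for all large $k$, and $Q^*$ satisfies (6) at each pair that is sampled infinitely often. Under Assumption 1, $Q^*$ satisfies (6) everywhere and its greedy policies form a feedback saddle-point.*

*Proof of Lemma 2.* Let $\mathcal Z$ be the set of states that can occur at a time $t\ge T$. Every move from $\mathcal Z$ pays zero and stays in $\mathcal Z$, so (9) preserves

$$
Q^k(s,\cdot)=0,\qquad\forall s\in\mathcal Z. \tag{10}
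$$

Call $s$ *restless* if the row $Q^k(s,\cdot)$ changes infinitely often. A restless state has a restless successor. Otherwise, for each of its finitely many entries, the right-hand side of (9) would eventually be constant, and the entry could change at most once more.

From a restless state we could therefore play forever through restless states. But every play is in $\mathcal Z$ at time $T$, and by (10) no state of $\mathcal Z$ is restless. So no state is restless, and since $\mathcal S$ is finite, $Q^k$ is eventually constant.

A pair sampled after that point is left unchanged by (9), which is precisely (6). Finally, (10) implies (4), so Corollary 1 applies under Assumption 1. ∎

**Remark 3** (Initialization). The proof uses $Q^0=0$ only on $\mathcal Z\times\mathcal A$. The other initial entries are arbitrary.

## V. Impact of limited computation

When learning is stopped early, (6) is known on only part of the table. Proposition 1 already allows for this.

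**Corollary 2** (Restricted security). *Fix $s_1$, a table $Q$, a greedy pair $(\pi_1^*,\pi_2^*)$, and sets of policies $\Pi_i\ni\pi_i^*$. Suppose that every pair $(\pi_1^*,\pi_2)$ or $(\pi_1,\pi_2^*)$ with $\pi_i\in\Pi_i$ satisfies (4), and almost surely plays only pairs $(s,a)$ at which (6) holds. Then (2) and (3) hold at $s_1$ with the policies restricted to $\Pi_1,\Pi_2$. In particular,*

$$
\min_{\pi_2\in\Pi_2}J_1(\pi_1^*,\pi_2)=\operatorname{sgn}_1(s_1)V(s_1),\qquad
\min_{\pi_1\in\Pi_1}J_2(\pi_1,\pi_2^*)=\operatorname{sgn}_2(s_1)V(s_1). \tag{11}
$$

*Proof.* Proposition 1 gives (8) for $\pi_i\in\Pi_i$, and the deduction of (2) and (3) used only (8). ∎

The setting of [1, Corollary 2] is the special case in which $V$ is absolutely summable and (6) holds on $\mathcal S^\perp\times\mathcal A$, for a set $\mathcal S^\perp\ni s_1$ that no pair in $\Pi_1\times\Pi_2$ can leave. Here (6) is not required at unplayed actions, nor along plays in which both players deviate.

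## VI. Exploration policies

The opponent-informed exploration of [1] trains against given sets of policies $\Pi_1^{\rm protect}$ and $\Pi_2^{\rm protect}$. We consider its round-robin form, with a fixed initial state and a fixed rule for breaking ties between greedy actions.

A *round* consists of one episode between the two current greedy policies, and one episode for each listed policy against its current greedy opponent. Each episode lasts $T$ moves, after which (9) is applied to its samples. The procedure stops after a round in which no update changes the table.

**Corollary 3** (Finite termination). *Let the game be deterministic and terminate in finite time $T$, and let $Q^0=0$. The procedure stops after finitely many rounds. Its final table and greedy policies satisfy (11) with $\Pi_i=\Pi_i^{\rm protect}\cup\{\pi_i^*\}$.*

*Proof.* An endless run would change the table infinitely often, contradicting Lemma 2. The last round plays every pair of policies listed in Corollary 2 and changes nothing, so (6) holds at the first $T$ moves of each of these plays. From time $T$ on, (10) makes $V(s_t)$ and both sides of (6) zero. Hence Corollary 2 applies. ∎

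## VII. Conclusion

The saddle-point and security results of [1] all follow from the sign of the increment (7), and condition (4) on greedy pairs is exactly what the saddle-point theorem requires. Finite convergence of $Q$-learning follows because a restless state has a restless successor. Together these facts show that opponent-informed exploration stops with valid security levels in deterministic finite-time games. The convergence argument relies on exact overwriting of entries, and does not address noisy samples or function approximation.

## References

[1] S. Anderson, C. Darken, and J. P. Hespanha, "Zero-sum turn games using $Q$-learning: finite computation with security guarantees," arXiv:2509.13585, 2025.

[2] L. E. Dubins and L. J. Savage, *How to Gamble If You Must: Inequalities for Stochastic Processes*. McGraw-Hill, 1965.

[3] L. P. J. Groenewegen, *Characterization of Optimal Strategies in Dynamic Games*, Mathematical Centre Tracts 90. Mathematisch Centrum, 1981.

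[4] V. A. Gurvich, A. V. Karzanov, and L. G. Khachiyan, "Cyclic games and an algorithm to find minimax cycle means in directed graphs," *USSR Computational Mathematics and Mathematical Physics*, vol. 28, 1988.

[5] E. Boros, K. Elbassioni, V. Gurvich, and K. Makino, "On canonical forms for zero-sum stochastic mean payoff games," *Dynamic Games and Applications*, vol. 3, 2013.

[6] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.

[7] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[8] C. J. C. H. Watkins and P. Dayan, "$Q$-learning," *Machine Learning*, vol. 8, 1992.

[9] F. Robert, *Les systèmes dynamiques discrets*. Springer, 1995.

[10] T. G. Griffin, F. B. Shepherd, and G. Wilfong, "The stable paths problem and interdomain routing," *IEEE/ACM Transactions on Networking*, vol. 10, 2002.

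[11] A. G. Barto, S. J. Bradtke, and S. P. Singh, "Learning to act using real-time dynamic programming," *Artificial Intelligence*, vol. 72, 1995.
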